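\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand\vmax{\overline{v}}
\newcommand\bmax{\overline{b}}
\newcommand\Rl{\underline{R}}
\newcommand\Rs{\underline{R}^{s}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}

\begin{document}

\title{At Most One Handicap: Distributionally Robust Deterministic Auctions with Independent Private Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller faces $n\geq2$ bidders whose private values are independent but need not be identically distributed. She knows each bidder's mean value and a common upper bound on values. She maximizes worst-case expected revenue over deterministic, dominant-strategy incentive compatible, ex post individually rational mechanisms. We solve this problem for every $n$ and every vector of means, under either of two provisos: the mechanism's price functions are all continuous or all nondecreasing, or the guarantee must survive vanishing perturbations of the values. The solution is a second-price auction with reserve equal to the seller's valuation in which at most one bidder, the one with the highest mean, is handicapped. With equal means, and for $n\geq 3$ also with nearly equal means, nobody is handicapped and the efficient auction is optimal. An example shows that the result fails if both provisos are dropped.
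\end{abstract}

Keywords: Robust mechanism design; Optimal auctions; Independent private values; Asymmetric bidders

JEL codes: D44, D82

\section{Introduction}

When values are independent and their distributions are known, \cite{myerson} tells the seller how to sell an object. His auction can be taken to be deterministic and dominant-strategy incentive compatible, and it gives each bidder a separate handicap computed from that bidder's distribution. What replaces this auction when the seller still trusts independence, but knows only each bidder's mean value and an upper bound on values?

\cite{suzdal2022} answers a part of this question. For iid bidders in a second-price auction, he shows that a reserve equal to the seller's own valuation maximizes worst-case revenue. He leaves open the choice of mechanism for a fixed number of bidders, and he identifies the obstacle. Product distributions do not form a convex set, so the duality argument that gives the optimal deterministic mechanism under unknown correlation \citep{suzdal2020} is unavailable. It has therefore been unclear whether his result reflects a weakness of one instrument, the common reserve, or whether personal reserves, ironing, sequential offers and favoritism are equally useless.

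In this paper we find the optimal deterministic dominant-strategy mechanism, subject to a proviso stated below, for any number of independent bidders with arbitrary means. As in Myerson's model, the bidders' distributions may differ, and we allow this even when their means coincide. Let $\vmax$ be the upper bound on values, let $c$ be the seller's valuation, and let bidder 1 have the highest mean. The optimal mechanism replaces bidder 1's bid $v_1$ by
\[
\vmax-\frac{\vmax-v_1}{w^*},\qquad w^*\in(0,1],
\]
leaves all other bids as they are, and runs a second-price auction with reserve $c$. The winner pays the lowest bid with which he would still have won. We give formulas for $w^*$ and for the revenue guarantee.

Thus bidders $2,\dots,n$ are treated identically, however different their means, and their reserve is the seller's valuation. Bidder 1 is handicapped only if he is stronger than all his rivals together, in the sense that his odds of having a high value exceed the sum of theirs (proposition \ref{efficient}). In particular, nobody is handicapped if the two highest means are equal, or if $n\geq3$ and all means are close. The efficient auction is then exactly optimal. With two bidders, $\vmax=1$, $c=0$ and means $m_1\geq m_2$, the solution is
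\[
w^*=\sqrt{\frac{1-m_1}{1-m_2}},\qquad\text{with guarantee}\quad \Big(1-\sqrt{(1-m_1)(1-m_2)}\Big)^2 .
\]

The proviso is as follows. A deterministic dominant-strategy mechanism quotes each bidder a price that depends on the other bids. Our auction is optimal among mechanisms whose price functions are all continuous or all nondecreasing. This class contains Myerson's auction for every prior (with ties broken by a fixed priority) and each of the instruments listed above. Our auction is also optimal among \emph{all} deterministic dominant-strategy mechanisms if a guarantee is required to survive arbitrarily small perturbations of the values. Some such proviso is necessary. We exhibit a discontinuous, non-monotone mechanism that does better under exact independence. By the second statement, its advantage is destroyed by an arbitrarily small error in the model.

The proof has two steps, and neither uses duality. In the first step we solve Nature's nonconvex problem against the proposed auction. The tool is an integral inequality for multi-affine functions, which shows that two-point distributions are the worst. In the second step we take an arbitrary mechanism and construct a product distribution that holds it to the same revenue. Each bidder's value is either $\vmax$ or a low value just short of the price he faces when all his rivals are low. Each low value depends on the others, so we obtain them from a fixed point theorem.

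We do not solve the problem for randomized mechanisms, which can guarantee more. Nor do we solve it for a seller who knows that the distributions are identical. For such a seller, we show that the efficient auction is optimal among symmetric mechanisms with continuous or nondecreasing prices, and that an asymmetric mechanism can beat it.

\subsection{Related literature}

The closest papers are \cite{suzdal2022} and \cite{suzdal2020}. From the first we take the question and the plan of the proof: find the worst case for one candidate, and answer every alternative with a ``threat'' distribution that need not be a worst case. \cite{heli} argue in a similar way. With equal means, our guarantee is the number that \cite{suzdal2022} obtains for iid values. What is new in that case is that the number survives non-identical distributions and that it bounds mechanisms other than second-price auctions.

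\cite{suzdal2020} studies deterministic mechanisms under the same information about means and support, but with arbitrary correlation. He proves that an auction with bidder-specific linear scores is optimal, and that with symmetric bidders the reserve can be dropped once they are sufficiently numerous. Our auction belongs to his family of ``corner-hitting'' linear score auctions. Under independence at most one score differs from the bid, and symmetric bidders need no reserve above $c$ for any $n\geq2$. His proof also uses Brouwer's theorem, applied to affine functions supplied by duality in order to build a better mechanism. We apply fixed point theorems to the original mechanism in order to build Nature's distribution.

\cite{carrasco} solve the problem with one buyer. \cite{kocyigit} and \cite{che} study auctions with known means and unknown correlation. For iid values with known mean and support, \cite{bachrach} find the optimal randomized mechanism for two bidders and the optimal random reserve for more. \cite{chenyang} find the independent distributions with a given common mean that minimize Myerson's revenue. Also for iid values, \cite{bachrach2026} find optimal mechanisms when expected order statistics are known, and \cite{anunrojwong} minimize regret when the support is known. None of these papers characterizes an optimal mechanism for independent bidders with different known means. The requirement that a guarantee extend to nearby distributions is in the spirit of \cite{ball}.

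\subsection{Organization of the paper}

Section \ref{model} sets up the problem. Section \ref{main} states and proves the main theorem and works out its consequences. Section \ref{limits} examines the assumptions. Section \ref{large} gives rates of convergence, including for a bound on variance, and section \ref{conclusion} concludes. Two calculus lemmas are proved in the Appendix.

\section{The model}\label{model}

There is one object and there are $n\geq2$ bidders. Their values $v_j\in[0,\vmax]$ are private and independent, with known means
\[
\vmax>m_1\geq m_2\geq\dots\geq m_n>0 .
\]
Let $\Delta$ be the set of all product distributions on $[0,\vmax]^n$ with these means. The seller values the object at $c\in[0,m_1)$.\footnote{If $c\geq m_1$, point masses at the means hold every mechanism to $c$, which the second-price auction with reserve $c$ guarantees.}

A \emph{mechanism} will always mean a measurable, deterministic, dominant-strategy incentive compatible and ex post individually rational direct mechanism. We use the standard description of such mechanisms (\citealp{segal}; \citealp[Lemma 1]{suzdal2020}). There are \emph{price functions} $p_j:[0,\vmax]^{n-1}\to[0,\vmax]$ such that bidder $j$ wins if $v_j>p_j(v_{-j})$ and loses if $v_j<p_j(v_{-j})$. The winner pays his price and losers pay nothing, up to nonnegative rebates. Rebates only lower revenue, so we set them to zero.

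Let $t(v)$ be the winner's price, or $c$ if the object is unsold. When there is a winner, $t(v)$ is at most his value. The expected revenue of a mechanism $M$, including the seller's valuation, is $R(M,F)=\E_F\,t(v)$. Its \emph{guarantee} is
\[
\Rl(M)=\inf_{F\in\Delta}R(M,F).
\]

Call a mechanism \emph{tame} if its price functions are all continuous, or are all nondecreasing. Prices are nondecreasing whenever a loser cannot unseat the winner by lowering his own bid. This is so in every auction that ranks bidders by nondecreasing scores with a fixed priority for ties, and under sequential posted prices.

For $\eps>0$, let $\Delta^\eps$ consist of the distributions of all random vectors $v'\in[0,\vmax]^n$ that can be coupled with some $v\sim F\in\Delta$ so that $\max_j|v_j'-v_j|\leq\eps$ almost surely. Thus the seller's model is correct up to errors of size $\eps$, which may be correlated. The \emph{stable guarantee} of $M$ is
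\[
\Rs(M)=\lim_{\eps\downarrow0}\ \inf_{F\in\Delta^\eps}R(M,F).
\]
The limit exists by monotonicity, and $\Rs(M)\leq\Rl(M)$.

\section{Known means and upper bound on values}\label{main}

\subsection{The result}

For $w\in(0,1]$, the \emph{one-handicap auction} $A_w$ assigns the scores
\[
s_1=\vmax-\frac{\vmax-v_1}{w},\qquad s_j=v_j\quad(j\geq2),
\]
and gives the seller the score $c$. The object goes to the highest score, with ties broken in any deterministic way. The prices are
\[
p_1=(1-w)\vmax+w\max\{c,v_2,\dots,v_n\},\qquad p_j=\max\Big\{c,\max_{i\neq j}s_i\Big\}\quad(j\geq2).
\]
They are both continuous and nondecreasing. The auction $A_1$ is the efficient auction, that is, the second-price auction with reserve $c$.

It is convenient to measure everything downward from $\vmax$. Put $d_j=\vmax-m_j$ and $\bmax=\vmax-c$. For $b>0$ define
\[
o_j(b)=\Big(\frac{b}{d_j}-1\Big)^+,\qquad O(b)=\sum_{j\geq2}o_j(b),\qquad P(b)=\prod_{j\geq2}\frac1{1+o_j(b)} .
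\]
If bidder $j$'s value has mean $m_j$ and takes the two values $\vmax-b$ and $\vmax$, then $o_j(b)$ is the odds of the high value. Define
\begin{equation}\label{L}
L(w,b)=P(b)\Big[\,wb-d_1+\frac{d_1\,(1+O(b))}{w}\Big].
\end{equation}
This function is strictly convex in $w$, and its minimizer over $(0,1]$ is
\begin{equation}\label{wb}
w(b)=\min\Bigg\{1,\sqrt{\frac{d_1(1+O(b))}{b}}\Bigg\}.
\end{equation}
Finally, let $k(b)=\#\{j\geq2:d_j<b\}$ and $Q(w,b)=wb/d_1-1+O(b)/w$, and set
\begin{equation}\label{star}
\begin{gathered}
b^*=\sup\big\{b\in[d_1,\bmax]:\ (k(b)-1)\,Q(w(b),b)\leq1\big\},\\
w^*=w(b^*),\qquad R^*=\vmax-L(w^*,b^*).
\end{gathered}
\end{equation}
These formulas locate the saddle point of $L$.

\begin{lemma}\label{saddle}
We have $b^*\geq w^*b^*>d_1$, and
\[
L(w^*,b)<L(w^*,b^*)<L(w,b^*)
\]
for all $b\in(0,\bmax]\setminus\{b^*\}$ and $w\in(0,1]\setminus\{w^*\}$. In particular, $(w^*,b^*)$ is the only saddle point of $L$ on $(0,1]\times(0,\bmax]$.
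\end{lemma}

\begin{theorem}[\textbf{Main result}]\label{thm}
Suppose values are independent, and the seller knows their means and the common upper bound $\vmax$. Then:
\begin{enumerate}
\item $\Rl(A_{w^*})=\Rs(A_{w^*})=R^*$;
\item $\Rl(M)\leq R^*$ for every tame deterministic mechanism $M$;
\item $\Rs(M)\leq R^*$ for every deterministic mechanism $M$.
\end{enumerate}
\end{theorem}

\subsection{The proof}

The first step shows that $A_w$ guarantees at least $\vmax-\sup_bL(w,b)$. The second shows that, for each $b\in(d_1,\bmax]$, Nature can hold any mechanism to $\vmax-\min_wL(w,b)$, in the senses of parts 2 and 3. By lemma \ref{saddle}, the two bounds meet.

\subsubsection{First step}

With iid values, Nature chooses a single function, and one can minimize a Lagrangian pointwise. Here Nature chooses $n$ survival functions, and their monotonicity has to be used. The next lemma says that they can be replaced by functions that are constant up to a common point and zero afterwards.

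\begin{lemma}\label{block}
Let $H:[0,1]^n\to[0,\infty)$ be affine and nondecreasing in each coordinate, and let $H(z)=0$ whenever at least two coordinates of $z$ are zero. Let $G:[0,T]\to[0,1]^n$ have nonincreasing, right-continuous coordinates. Then there are $b\in(0,T]$ and $z\in[0,1]^n$ such that
\[
bz\leq\int_0^TG(\tau)\,d\tau\qquad\text{and}\qquad \int_0^TH(G(\tau))\,d\tau\leq bH(z).
\]
\end{lemma}

\begin{proof}
Let $x(\tau)=\int_0^\tau G$ and
\[
U(\tau)=\max\big\{bH(z):\ 0\leq b\leq\tau,\ z\in[0,1]^n,\ bz\leq x(\tau)\big\}.
\]
The function $U$ is nondecreasing and $U(0)=0$. For $\tau>0$ the maximum is attained with $b>0$; if $U(\tau)=0$, take $b=\tau$ and $z=0$. So it is enough to show that $U(T)\geq\int_0^TH(G)$. A nondecreasing function is differentiable almost everywhere and satisfies $U(T)-U(0)\geq\int_0^TU'$. It therefore suffices to prove that, for every $\tau\in(0,T)$,
\begin{equation}\label{dini}
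\liminf_{\eta\downarrow0}\frac{U(\tau+\eta)-U(\tau)}{\eta}\geq H(G(\tau)).
\end{equation}

Fix $\tau$ and a maximizer $(b,z)$ with $b>0$. Since $H$ is nondecreasing, we may take $z_j=\min\{1,x_j(\tau)/b\}$. Since $b\leq\tau$ and $G$ is nonincreasing,
\[
z\geq x(\tau)/\tau\geq G(\tau).
\]
For small $\eta>0$ put $g=G(\tau+\eta)$. Then $g\leq z$ and $x(\tau+\eta)\geq x(\tau)+\eta g$.

Write $g_j=r_jz_j$ with $r_j\in[0,1]$, and let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $r_j$. Let $\rho_j$ be the probability that $\xi_j$ is the only one equal to zero, and let $\rho$ be the probability that at most one equals zero. Because $H$ is multi-affine, $H(g)=\E H(\xi_1z_1,\dots,\xi_nz_n)$. Outcomes with two or more zeros contribute nothing, and $H(0,z_{-j})=H(z)-z_j\partial_jH(z)$. Hence
\begin{equation}\label{expand}
H(g)=\rho H(z)-\sum_j\rho_jz_j\,\partial_jH(z).
\end{equation}

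Now define
\[
b'=b+\eta\rho,\qquad z_j'=z_j\Big(1-\frac{\eta\rho_j}{b'}\Big).
\]
Then $b'\leq\tau+\eta$ and $z'\in[0,1]^n$. Every outcome counted in $\rho-\rho_j$ has $\xi_j=1$, so $\rho-\rho_j\leq r_j$. Therefore
\[
b'z_j'=bz_j+\eta(\rho-\rho_j)z_j\leq x_j(\tau)+\eta g_j\leq x_j(\tau+\eta),
\]
and $(b',z')$ is feasible at $\tau+\eta$. Since $|z_j'-z_j|\leq\eta/b$, Taylor's formula for the polynomial $H$ and \eqref{expand} give a constant $K$, independent of small $\eta$, such that
\[
U(\tau+\eta)\geq b'H(z')\geq b'H(z)-\eta\sum_j\rho_jz_j\,\partial_jH(z)-K\eta^2=U(\tau)+\eta H(g)-K\eta^2 .
\]
By right-continuity $g\to G(\tau)$ as $\eta\downarrow0$, which proves \eqref{dini}.
\end{proof}

\begin{proposition}\label{lower}
For every $w\in(0,1]$,
\[
\Rs(A_w)\geq\vmax-\sup_{0<b\leq\bmax}L(w,b).
\]
\end{proposition}

\begin{proof}
Let $X_j=\min\{\vmax-s_j,\bmax\}$, and let $Y$ be the second smallest of $X_1,\dots,X_n$. Define
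\[
\Gamma(v)=Y-(1-w)\Big(\min_{j\geq2}X_j-X_1\Big)^+ .
\]
If a bidder $j\geq2$ wins, then $X_j$ is smallest and $t=\vmax-Y=\vmax-\Gamma$. If there is no sale, all $X_j$ equal $\bmax$, and again $t=\vmax-\Gamma$. If bidder 1 wins, then $t=\vmax-wY$ and $\Gamma=wY+(1-w)X_1$. So $t\geq\vmax-\Gamma$ everywhere. The function $\Gamma$ is uniformly continuous on $[0,\vmax]^n$, and hence
\[
\Rs(A_w)\geq\vmax-\sup_{F\in\Delta}\E_F\Gamma .
\]

Fix $F\in\Delta$ and put $G_j(\tau)=\Pr(X_j>\tau)$. We have $Y>\tau$ exactly when at most one $X_j$ is at most $\tau$. Also, $(\min_{j\geq2}X_j-X_1)^+$ is the length of the set of $\tau$ for which $X_1$ alone is at most $\tau$. By independence, $\E_F\Gamma=\int_0^{\bmax}H(G(\tau))\,d\tau$, where
\[
H(z)=\prod_iz_i+w(1-z_1)\prod_{i\neq1}z_i+\sum_{j\geq2}(1-z_j)\prod_{i\neq j}z_i .
\]
This function is multi-affine and vanishes when two coordinates are zero. At a vertex of the cube it equals $1$ if no coordinate is zero, and $w$ or $1$ if exactly one is. So it is nondecreasing on the vertices, and hence on the cube.

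Since $\int_0^{\bmax}G_j=\E X_j$, lemma \ref{block} gives $b\in(0,\bmax]$ and $z\in[0,1]^n$ with
\[
\E_F\Gamma\leq bH(z),\qquad bz_1\leq \frac{d_1}{w},\qquad z_j\leq\min\Big\{1,\frac{d_j}{b}\Big\}=\frac1{1+o_j(b)}\quad(j\geq2).
\]
Raising $z_2,\dots,z_n$ to their bounds, and using $1+O(b)-w\geq0$, we get
\[
bH(z)\leq P(b)\big[wb+bz_1(1+O(b)-w)\big]\leq L(w,b).\qedhere
\]
\end{proof}

The proof uses the means only through the inequalities $\E(\vmax-v_j)\leq d_j$. The bound therefore holds for any positive numbers $d_j$ that satisfy them.

\subsubsection{Second step}

Fix $b\in(d_1,\bmax]$ and put $\ell=\vmax-b$, so that $c\leq\ell<m_1$. Call bidder $j$ \emph{active} if $m_j>\ell$, and let $I$ be the set of active bidders. Consider the box
\[
B=\big\{u:\ \ell\leq u_j\leq m_j\text{ for }j\in I,\quad u_j=m_j\text{ for }j\notin I\big\}.
\]
For $u\in B$ write $D_j=\vmax-u_j$. The \emph{threat} $F_u\in\Delta$ gives bidder $j$ the value $u_j$ with probability $d_j/D_j$, and the value $\vmax$ otherwise. Under $F_u$, the profile $u$ and the profile $(\vmax,u_{-j})$ have probabilities
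\[
\pi_0(u)=\prod_i\frac{d_i}{D_i},\qquad \pi_j(u)=\pi_0(u)\Big(\frac{D_j}{d_j}-1\Big).
\]
Note that $\pi_j(u)>0$ exactly when $u_j<m_j$.

Suppose the seller gets at most $\ell$ at $u$, and at most $u_j$ when $j$ alone has the value $\vmax$. She never gets more than $\vmax$, so her expected revenue falls short of $\vmax$ by at least
\[
C(u)=\pi_0(u)\,b+\sum_j\pi_j(u)D_j .
\]
The mechanism will determine which $u$ Nature can use. The next lemma finds the $u$ that the seller would like best.

\begin{lemma}\label{corner}
The function $C$ has a unique minimizer on $B$. It is given by $u_1=\vmax-w(b)b$ and $u_j=\ell$ for all $j\in I\setminus\{1\}$. The minimum is $L(w(b),b)$.
\end{lemma}

This lemma explains why there is at most one handicap. Raising bidder $j$'s price above $\ell$ earns more when he alone is high. But it lets Nature raise his low value and make him high less often, which loses revenue when exactly one rival is high. Starting from equal prices, the first effect is larger exactly when $o_j(b)>\sum_{i\neq j}o_i(b)$. At most one bidder can satisfy this inequality.

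\begin{proposition}\label{upper}
Let $b\in(d_1,\bmax]$. Every tame mechanism satisfies $\Rl(M)\leq\vmax-L(w(b),b)$. Every mechanism satisfies $\Rs(M)\leq\vmax-L(w(b),b)$.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,d_1)$.

\medskip
\textbf{Case 1: $M$ is tame.} Define $\Phi:B\to B$ by
\begin{equation}\label{Phi}
\Phi_j(u)=\min\big\{m_j,\ \max\{\ell,\ p_j(u_{-j})-\eps\}\big\}.
\end{equation}
This map has a fixed point $u$, by Brouwer's theorem if the prices are continuous and by Tarski's theorem if they are nondecreasing.

If $u_j>\ell$, then $u_j\leq p_j(u_{-j})-\eps$, so bidder $j$ loses at $u$. Thus at $u$ either the object is unsold or the winner's value is at most $\ell$. In both cases $t(u)\leq\ell$.

If $u_j<m_j$, then $p_j(u_{-j})\leq u_j+\eps<\vmax$. So at $(\vmax,u_{-j})$ bidder $j$ wins and pays $p_j(u_{-j})$. Bounding $t$ by $\vmax$ at all other profiles, we obtain
\begin{equation}\label{threat}
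R(M,F_u)\leq\vmax-C(u)+\sum_j\pi_j(u)\big(p_j(u_{-j})-u_j\big)\leq\vmax-C(u)+\eps .
\end{equation}
Apply lemma \ref{corner} and let $\eps\downarrow0$.

\medskip
\textbf{Case 2: $M$ is arbitrary.} For $j\in I$, let $W_j$ be the set of $a\in B$ at which $j$ wins and $a_j>\ell+\eps$. Let $W_0$ be the rest of $B$. On $W_0$ we have $t\leq\ell+\eps$.

For $j\in I\cup\{0\}$ consider the continuous function $(\eps-\operatorname{dist}(u,W_j))^+$, with distance in the maximum norm. Take it to be zero if $W_j$ is empty. The sets $W_j$ cover $B$, so these functions have a positive sum. Divide by the sum to obtain continuous weights $\beta_j(u)$. With $m=(m_1,\dots,m_n)$, the map
\[
\Psi(u)=\beta_0(u)\,m+\sum_{j\in I}\beta_j(u)\,(\ell,u_{-j})
\]
takes the convex set $B$ continuously into itself. By Brouwer's theorem it has a fixed point $u$. In coordinate $j\in I$, the equation $\Psi(u)=u$ reads
\begin{equation}\label{balance}
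\beta_0(u)\,(m_j-u_j)=\beta_j(u)\,(u_j-\ell).
\end{equation}
If $\beta_j(u)>0$ for some $j\in I$, then $u$ is within $\eps$ of $W_j$, so $u_j>\ell$, and \eqref{balance} gives $\beta_0(u)>0$. Otherwise $\beta_0(u)=1$. So $\beta_0(u)>0$ in all cases, and then \eqref{balance} gives $\beta_j(u)>0$ whenever $u_j<m_j$.

Hence there is $a^0\in W_0$ within $\eps$ of $u$, and for each $j$ with $u_j<m_j$ there is $a^j\in W_j$ within $\eps$ of $u$. Since $j$ wins at $a^j$, we have $p_j(a^j_{-j})\leq a^j_j\leq u_j+\eps<\vmax$. So $t(\vmax,a^j_{-j})\leq u_j+\eps$.

Draw $v$ from $F_u$. Replace the outcome $u$ by $a^0$, replace each outcome $(\vmax,u_{-j})$ by $(\vmax,a^j_{-j})$, and leave the other outcomes unchanged. The resulting distribution lies in $\Delta^\eps$ and yields at most $\vmax-C(u)+\eps$. Apply lemma \ref{corner} and let $\eps\downarrow0$.
\end{proof}

Proposition \ref{upper} with $b=b^*$ gives parts 2 and 3 of theorem \ref{thm}. Proposition \ref{lower} and lemma \ref{saddle} give $\Rl(A_{w^*})\geq\Rs(A_{w^*})\geq R^*$. As $A_{w^*}$ is tame, part 2 turns these inequalities into equalities. This completes the proof of theorem \ref{thm}.

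\subsection{When is the efficient auction optimal?}

\begin{proposition}\label{efficient}
The efficient auction has guarantee $R^*$ if and only if
\begin{equation}\label{odds}
o_1(b^*)\leq\sum_{j\geq2}o_j(b^*).
\end{equation}
This condition holds if $m_1=m_2$. For $n=2$ it holds only then. For $n\geq3$ it holds on a neighborhood of every vector of equal means in $(c,\vmax)$.
\end{proposition}

\begin{proof}
Since $b^*/d_1=1+o_1(b^*)$, condition \eqref{odds} is equivalent to $w^*=1$. So it is sufficient, by theorem \ref{thm}. Suppose $w^*<1$. Take $b=b^*$ and the threat $F_u$ with $u_j=\ell$ for all active $j$. The efficient auction earns at most $\ell$ unless two bidders are high. Its revenue is therefore at most $\vmax-C(u)=\vmax-L(1,b^*)$, which is less than $R^*$ by lemma \ref{saddle}.

The claims about $m_1=m_2$ and $n=2$ follow from $b^*>d_1$. For the last claim, lemma \ref{saddle} shows that $b^*$ is the unique maximizer of $L(w(b),b)$ on $[d_1,\bmax]$. By the maximum theorem, $b^*$ is continuous in the means. With equal means and $n\geq3$, \eqref{odds} holds strictly, so it holds nearby.
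\end{proof}

\subsection{Uniqueness}

Maxmin mechanisms are seldom unique, and even the maxmin reserve need not be \citep{suzdal2022}. However, the equal treatment of bidder 1's active rivals is forced at the profile that matters. Take $b=b^*$, and let $u^*$ be the minimizer in lemma \ref{corner}.

\begin{proposition}
Suppose $M$ has continuous price functions and $\Rl(M)=R^*$. Then
\[
p_1(u^*_{-1})=\vmax-w^*b^*,\qquad p_j(u^*_{-j})=\vmax-b^*\quad\text{for every active }j\geq2 .
\]
\end{proposition}

\begin{proof}
Let $u^\eps$ be a fixed point of \eqref{Phi}. Since $R(M,F_{u^\eps})\geq R^*=\vmax-C(u^*)$, inequality \eqref{threat} gives
\[
0\leq C(u^\eps)-C(u^*)\leq\sum_{j\in I}\pi_j(u^\eps)\big(p_j(u^\eps_{-j})-u^\eps_j\big)\leq\eps .
\]
The minimizer of $C$ is unique, so $u^\eps\to u^*$ as $\eps\downarrow0$. Every active bidder has $u^*_j<m_j$; for bidder 1 this is the inequality $w^*b^*>d_1$. Hence $\pi_j(u^*)>0$, and $p_j(u^\eps_{-j})\leq u^\eps_j+\eps$ for small $\eps$. In the limit, the numbers $p_j(u^*_{-j})-u^*_j$ are nonpositive, while their sum with positive weights is zero. So they all vanish.
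\end{proof}

\subsection{Examples}

\begin{example}[Equal means]\label{equal}
Let all means equal $m$, and let $d=\vmax-m$. For $b>d$ we have $w(b)=1$, $k(b)=n-1$ and $Q(1,b)=n(b/d-1)$. Thus $w^*=1$, and
\[
\vmax-b^*=\max\Big\{c,\ m-\frac{d}{n(n-2)}\Big\},
\]
which is read as $c$ when $n=2$. This is the low value of the iid worst case in \cite{suzdal2022}. For later use, note that
\begin{equation}\label{symL}
L(1,b)=d\,\big(ny^{n-2}-(n-1)y^{n-1}\big),\qquad y=d/b\leq1 .
\end{equation}
\end{example}

\begin{example}[Two bidders]
Here $k(b)\leq1$, so $b^*=\bmax$. If $m_2>c$, then
\[
w^*=\sqrt{d_1/d_2},\qquad R^*=c+\frac{\big(\bmax-\sqrt{d_1d_2}\big)^2}{\bmax}.
\]
If $m_2\leq c$, replace $d_2$ by $\bmax$. Bidder 1's reserve is then $\vmax-\sqrt{d_1\bmax}$, the maxmin posted price for a single buyer \citep{carrasco}.
\end{example}

\begin{example}[Three bidders]
Let $\vmax=1$ and $c=0$. With means $(0.5,0.45,0.4)$, the saddle point is $w^*=1$, $b^*=132/181$. The odds are $(83,59,39)/181$, so \eqref{odds} holds. The efficient auction is optimal and guarantees about $0.380$.

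With means $(0.8,0.5,0.4)$, the saddle point is $w^*=\sqrt{0.4}$, $b^*=0.6$. Bidder 1 has a reserve of about $0.368$, and the others have none. The guarantee is about $0.534$, against $0.467$ for the efficient auction.
\end{example}

\section{The role of the assumptions}\label{limits}

\subsection{Mechanisms that are not tame}

Parts 2 and 3 of theorem \ref{thm} cannot be merged into the statement that $\Rl(M)\leq R^*$ for all $M$. The mechanism below makes prices jump in a cycle. It is reminiscent of the hat-guessing constructions that \cite{aggarwal} use to derandomize auctions.

\begin{proposition}\label{wild}
Let $n=3$, $\vmax=1$, $c=0$, and let all means equal $m\leq1/4$, so that $R^*=3m^2-2m^3$. There is a mechanism with $\Rl(M)\geq\frac14(m/2)^{5/3}$. This exceeds $R^*$ for all sufficiently small $m$.
\end{proposition}

\begin{proof}
Put $a=m/2$ and $h=a^{2/3}$. Call a bid low if it is at most $a$, medium if it lies in $(a,h]$, and high otherwise. Read indices modulo 3. Bidder $j$'s price is $a$ if bid $j-1$ is medium and bid $j+1$ is low. Bidder 1's price is also $a$ if both rival bids are medium. In all other cases, a bidder's price is the maximum of $h$ and the two rival bids.

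If some bid is high, these prices are consistent with selling to a highest bidder, and we do so. If no bid is high and at least two are medium, exactly one bid exceeds its price, and that bidder wins. Otherwise no bid exceeds its price, and there is no sale. So the mechanism is feasible, and it earns at least $a$ whenever two bids exceed $a$.

The mean constraint gives $m\leq a+h\Pr(v_j>a)+\Pr(v_j>h)$, that is,
\begin{equation}\label{tails}
h\Pr(v_j>a)+\Pr(v_j>h)\geq a .
\end{equation}
So each bidder satisfies one of two conditions:
\begin{itemize}
\item[(i)] $\Pr(v_j>a)\geq a/(2h)$;
\item[(ii)] $\Pr(v_j>h)\geq a/2$ and $\Pr(v_j\leq a)\geq1/2$.
\end{itemize}
If two bidders satisfy (i), revenue is at least $a\cdot a^2/(4h^2)=a^{5/3}/4$. Otherwise two bidders satisfy (ii), and we can label them $j-1$ and $j$. With probability at least $a/4$, bid $j$ is high and bid $j-1$ is low. All three prices are then at least $h$, and the object is sold. So revenue is at least $ha/4=a^{5/3}/4$.
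\end{proof}

By part 3 of theorem \ref{thm}, the stable guarantee of this mechanism is at most $R^*$.

\subsection{Identical distributions}

Suppose that all means equal $m$ and that the seller also knows the values to be identically distributed. Call a mechanism \emph{symmetric} if $p_j(y,\dots,y)$ does not depend on $j$, for every $y$. This is weaker than anonymity of the price functions.

\begin{proposition}\label{iid}
Against iid distributions, the efficient auction guarantees $R^*$, and no symmetric tame mechanism guarantees more. An asymmetric tame mechanism guarantees strictly more if $n=2$, $\vmax=1$, $c=0$ and $m\leq1/10$.
\end{proposition}

\begin{proof}
The efficient auction guarantees at least $R^*$ by theorem \ref{thm}. For a symmetric tame mechanism, the map \eqref{Phi} takes the diagonal of $B$ into itself, and so it has a fixed point there. The resulting threat is iid, and \eqref{threat} applies.

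For the second claim, put $a=m/2$ and $h=\sqrt a$. Offer the object to bidder 1 at the price $h$, and then to bidder 2 at the price $a$. Let $q=\Pr(v_j>h)$. By \eqref{tails}, revenue is at least
\[
hq+(1-q)h^2\Pr(v_j>a)\geq h\big(q+(1-q)(a-q)\big)\geq a^{3/2}(1-a/4).
\]
For $a\leq1/20$, this exceeds $R^*=m^2=4a^2$.
\end{proof}

Every second-price auction with a reserve is symmetric and tame. The first claim therefore contains the theorem of \cite{suzdal2022} for bounded values.

\section{Large number of bidders}\label{large}

Let all means equal $m>c$, and let $n\geq3$. The polynomial in \eqref{symL} is largest at $y=1-1/(n-1)^2$, where it equals $1+\alpha_n$, with
\[
\alpha_n=\frac n{n-1}\Big(1-\frac1{(n-1)^2}\Big)^{n-2}-1\in(0,1).
\]
This constant appears in \cite{suzdal2022}, who shows that $n^2\alpha_n\to1/2$. By example \ref{equal}, once $n(n-2)\geq(\vmax-m)/(m-c)$,
\[
R^*=m-\alpha_n(\vmax-m).
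\]
Under unknown correlation, the best deterministic guarantee for $c=0$ and large $n$ is $m-(\vmax-m)/(n-1)$ \citep{suzdal2020}. So knowledge of independence improves the optimal shortfall of tame mechanisms from order $1/n$ to order $1/n^2$.

When a bound on variance replaces the bound on values, \cite{suzdal2022} finds that the second-price auction with iid bidders falls short of $m$ by an amount of order $1/n$. Our two steps show that this order persists with non-identical distributions, and that no tame mechanism improves it. Call a mechanism on $[0,\infty)^n$ tame if its restriction to every cube $[0,\vmax]^n$ is tame.

\begin{proposition}\label{variance}
Let $n\geq3$. Suppose values are known only to be independent and nonnegative, each with mean $m$ and variance at most $\sigma^2>0$. The efficient auction guarantees at least $m-\sqrt{\alpha_n}\,\sigma$. If $n\geq\sigma/(m-c)$, no tame mechanism guarantees more than $m-(2/3)^{3/2}\sigma/n$.
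\end{proposition}

\begin{proof}
The efficient auction earns the larger of $c$ and the second-highest value. Truncating values at $\vmax=m+K$, with $K>0$, can only lower this amount. We have
\[
\E(\vmax-v_j)^+=\tfrac12\big(K+\E|\vmax-v_j|\big)\leq\tfrac12\big(K+\sqrt{K^2+\sigma^2}\big)=:d .
\]
Apply proposition \ref{lower}, and the remark after it, to the truncated values with all $d_j=d$. By \eqref{symL}, and since $L(1,b)=b$ for $b\leq d$, revenue is at least $m+K-(1+\alpha_n)d$. The choice $K=\sigma(1-\alpha_n)/(2\sqrt{\alpha_n})$ gives $d=\sigma/(2\sqrt{\alpha_n})$ and the first claim.

For the second claim, put $e=\sqrt{2/3}\,\sigma/n$, $\ell=m-e\geq c$, $\vmax=m+\sigma^2/e$ and $b=\vmax-\ell$. Under any threat $F_u$, bidder $j$'s variance is $(m-u_j)(\vmax-m)\leq\sigma^2$, so the threats are feasible. By case 1 of proposition \ref{upper}, the guarantee is at most $\vmax-L(1,b)$. By \eqref{symL}, this equals $\ell+b\Pr(Z\geq2)$, where $Z$ is binomial with parameters $n$ and $e/b$. Since $b\geq\sigma^2/e$, it is at most
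\[
m-e+\frac{n^2e^2}{2b}\leq m-e+\frac{n^2e^3}{2\sigma^2}=m-\frac23\,e .\qedhere
\]
\end{proof}

For large $n$, the optimal shortfall of tame mechanisms thus lies between $0.54\,\sigma/n$ and $0.71\,\sigma/n$.

\section{Conclusion}\label{conclusion}

We have studied a seller who knows that values are independent and knows only their means and an upper bound. Among deterministic mechanisms that are tame, or that are judged by their stable guarantee, she can restrict herself to the efficient auction with one adjustment. If one bidder outweighs all the others together, she handicaps that bidder.

Several problems remain open.
\begin{itemize}
\item \textbf{Randomization.} Lotteries can raise the guarantee. With small equal means, the random posted price of \cite{carrasco} already beats $R^*$, which is of order $m^2$. Our threats rely on each bidder facing a single price, and so they do not bound randomized mechanisms.
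\item \textbf{Variance.} Proposition \ref{variance} determines the optimal rate for tame mechanisms, but not the optimal mechanism or its constant.
\item \textbf{Different upper bounds.} The two steps meet because two high bidders yield exactly $\vmax$, the most that any mechanism can earn. This is no longer so when the bounds differ across bidders.
\end{itemize}

\section*{Appendix}

\begin{proof}[Proof of lemma \ref{saddle}]
The inequality in $w$ follows from strict convexity and \eqref{wb}.

The function $b\mapsto Q(w(b),b)$ is continuous and vanishes at $b=d_1$. Hence $b^*>d_1$, and
\[
w^*b^*\geq\min\big\{b^*,\sqrt{d_1b^*}\big\}>d_1 .
\]
So $Q^*:=Q(w^*,b^*)>0$. The step function $k$ is nondecreasing and left-continuous. Let $k^+$ be its right limit at $b^*$. Taking limits from the two sides in \eqref{star} gives
\begin{equation}\label{sides}
(k(b^*)-1)\,Q^*\leq1,\qquad\text{and}\qquad (k^+-1)\,Q^*\geq1\quad\text{if }b^*<\bmax .
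\end{equation}

The function $L$ is continuous in $b$. For $b\notin\{d_2,\dots,d_n\}$ we have $bP'=-kP$ and $bO'=O+k$. Therefore
\begin{align*}
\frac bP\,\frac{\partial L}{\partial b}&=wb+\frac{d_1}{w}(O+k)-k\Big[wb-d_1+\frac{d_1}w(1+O)\Big]\\
&=d_1\big[1-(k(b)-1)\,Q(w,b)\big].
\end{align*}
Put $w=w^*$, and note that $Q(w^*,\cdot)$ is strictly increasing.

Let $b<b^*$. If $k(b)=0$, the last bracket equals $w^*b/d_1>0$. If $k(b)=1$, it equals $1$. If $k(b)\geq2$, it is positive because $(k(b)-1)Q(w^*,b)<(k(b^*)-1)Q^*\leq1$.

Let $b^*<b\leq\bmax$. By \eqref{sides}, $k(b)\geq k^+\geq2$ and $(k(b)-1)Q(w^*,b)>(k^+-1)Q^*\geq1$, so the bracket is negative.

Thus $L(w^*,\cdot)$ is strictly increasing up to $b^*$ and strictly decreasing after it. Finally, any saddle point $(w,b)$ satisfies
\[
L(w,b)\leq L(w^*,b)\leq L(w^*,b^*)\leq L(w,b^*)\leq L(w,b),
\]
which forces $b=b^*$ and $w=w^*$.
\end{proof}

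\begin{proof}[Proof of lemma \ref{corner}]
Use the variables $D_j\in[d_j,b]$, $j\in I$, and put $y_j=D_j/d_j-1\geq0$. Inactive bidders do not affect $C$. We have $C=\pi_0N$, where $N=b+\sum_{j\in I}D_jy_j$, and
\[
D_j\frac{\partial C}{\partial D_j}=\pi_0\big[D_j(1+2y_j)-N\big].
\]
A minimizer exists by compactness. At a minimizer, each active $j$ with $D_j<b$ satisfies
\begin{equation}\label{foc}
D_j(1+2y_j)\geq N .
\end{equation}

Suppose two active bidders $i$ and $j$ have $D_i<b$ and $D_j<b$. Adding their inequalities \eqref{foc} gives
\[
D_i+D_j+2(D_iy_i+D_jy_j)\geq2N\geq2b+2(D_iy_i+D_jy_j),
\]
which is impossible. So at most one active bidder has $D_j<b$.

Suppose this bidder is some $j\neq1$. Then $D_1=b$, so $N\geq b(1+y_1)+D_jy_j$. Now \eqref{foc} gives $D_j(1+y_j)\geq b(1+y_1)$, that is, $D_j^2/d_j\geq b^2/d_1$. This contradicts $D_j<b$ and $d_j\geq d_1$.

Hence every minimizer has $D_j=b$ for all active $j\geq2$. Write $D_1=wb$, with $w\in[d_1/b,1]$. Then
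\[
C=\frac{d_1}{wb}\,P(b)\Big[b+bO(b)+wb\Big(\frac{wb}{d_1}-1\Big)\Big]=L(w,b).
\]
Since $w(b)\geq\sqrt{d_1/b}>d_1/b$, the unique minimizer is $w=w(b)$.
\end{proof}

\end{document}
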